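\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{Zero Global Noise Margin of Online Identification-based Control\\ for Single-Input Systems, and How to Restore It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks whether online identification-based control is globally robust to adversarial noise. We consider the loop in which recursive least squares (RLS) updates a model at every sample, and a gain that stabilizes this model is applied to the plant together with a bounded dither. For every controllable single-input plant of order at least two, the answer is negative. For every gain design that is continuous in the model, there are an initial model and an initial state from which arbitrarily small noise makes the state diverge exponentially, although all estimates are controllable. This covers the linear quadratic regulator (LQR), and it extends to policy iteration with a restart safeguard. The noise may depend on the current dither value but not on future ones. If the dither is deterministic, the noise can even decay exponentially. We then determine what restores convergence of these two LQR schemes on the same plants. For a dither with a deterministic part and a scaled i.i.d.\ part, almost sure convergence from every initialization and under every non-anticipating noise of finite energy holds if and only if the random part has infinite energy. If the dither has a bounded density and the gain is saturated at a level above the optimal gain, the loop has a positive global noise margin. Neither positive result assumes persistent excitation, bounded data or an initial stabilizing gain.
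\end{abstract}

\section{Introduction}
Indirect data-driven control estimates a model from measurements and passes it to a model-based design. When both steps are executed at every sample, the designed gain generates the data from which the next gain is computed. The linear quadratic regulator (LQR) is the standard test case for this feedback between learning and control. Several recent schemes combine an online estimator with one step of a policy optimization method \cite{sforni,role,source,deepo,bhole}. Their guarantees rest on conditions on the closed-loop data or on the initialization.

Our starting point is the analysis by Song and Iannelli \cite{source} of recursive least squares (RLS) coupled with policy iteration (PI) under adversarial noise. They prove input-to-state stability bounds in two situations. The first allows any initial estimate, but it assumes that the data are persistent and bounded and that PI remains well posed. They can ensure boundedness there only by collecting data off-policy. The second situation is on-policy, but it needs a small estimation error at all times, and persistency is again assumed. A designer, however, chooses the gain update and the dither, not the data. This raises the question studied here: \emph{can the gain update and the dither be chosen so that the on-policy loop converges from every initialization, at least when the noise is small or has finite energy?}

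Two obstacles are known from adaptive control. Without excitation, bounded noise causes drift, bursts and instability \cite{egardt,anderson}. In addition, the estimate may approach a model that is not stabilizable \cite{ioannou}. The classical remedies modify the loop. One holds the gain constant over blocks of samples so that a rich external signal excites the regressor \cite{elliott,goodwin}, and another moves the estimate away from the singular models \cite{lozano,guo}. Stochastic noise is treated in \cite{guo,liuzhao}, and dedicated exploration phases handle adversarial noise in \cite{chenhazan,cghm}. The lower bound of \cite{chenhazan} shows that a large transient is unavoidable. To our knowledge, none of these works decides whether the unmodified loop, with a rich dither and a high signal-to-noise ratio, eventually recovers.

We show that it need not recover. Close to an unstabilizable model, every stabilizing gain is extremely sensitive to the estimate. A tiny disturbance can then dictate the next input. It can use this authority to cancel the predictable part of the dither and to keep the estimate close to the singular model forever. For controllable single-input plants, the contributions are the following.
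\begin{itemize}
\item For every plant of order at least two, every continuous certainty-equivalent design and every bounded dither, the global noise margin is zero. Against a deterministic dither, exponentially decaying noise of arbitrarily small size causes divergence from a suitable initialization (Theorem \ref{thm:div}).
\item RLS is consistent under finite-energy noise and \emph{any} causal feedback, provided that the unpredictable part of the dither has infinite energy (Theorem \ref{thm:cons}). For plants of order at least two and dithers with a scaled i.i.d.\ part, this condition is necessary and sufficient for global convergence of the LQR loop (Theorem \ref{thm:iff}).
\item Gain saturation, together with a dither of bounded density, gives a positive global margin and a linear asymptotic error bound (Theorems \ref{thm:exc} and \ref{thm:sat}).
\end{itemize}
Section \ref{sec:setting} gives the setting. Section \ref{sec:rls} analyzes RLS in closed loop, and Section \ref{sec:main} analyzes the complete scheme. Section \ref{sec:example} illustrates the divergence mechanism, and Section \ref{sec:conclusion} concludes. The proofs of the theorems are in the appendix.

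\subsubsection*{Notations:}
The symbol $|\cdot|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. We write $H\succ0$ for a positive definite matrix and $\lambda_{\min}(H)$ for its smallest eigenvalue. A gain $K$ stabilizes $[A~B]$ if $A+BK$ is Schur stable. The space of square-summable sequences is $\ell_2$, and ``a.s.'' means almost surely.

\section{Problem Setting and Preliminaries}\label{sec:setting}
We consider the system and input
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=K_tx_t+e_t,\qquad t\ge1,
\end{equation}
with state $x_t\in\mathbb{R}^n$, noise $w_t\in\mathbb{R}^n$ and a dither satisfying $|e_t|\le\bar e$. The parameter $\theta:=[A~B]$ is unknown, and $d_t:=[x_t^\top~u_t]^\top$ is the regressor. The following assumption holds throughout.
\begin{Assumption}\label{ass:plant}
The input $u_t$ is scalar and the pair $(A,B)$ is controllable.
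\end{Assumption}
The noise has \emph{finite energy} if $\sum_t|w_t|^2<\infty$. This includes the summable noise that is called energy bounded in \cite{source}. The control objective is the cost $\sum_t (x_t^\top Qx_t+Ru_t^2)$ of the noise-free plant, with $Q\succ0$ and $R>0$.

\subsection{Policy Iteration}
The cost matrix $P_K$ of a stabilizing gain $K$, and the improved gain $\mathcal P(K)$, are given by
\begin{align}
P_K&=Q+K^\top RK+(A+BK)^\top P_K(A+BK),\label{eq:eval}\\
\mathcal P(K)&=-(R+B^\top P_KB)^{-1}B^\top P_KA.\label{eq:impr}
\end{align}
Let $K^*$ be the optimal gain and $P^*$ its cost matrix. The gain $\mathcal P(K)$ is stabilizing and $P^*\preceq P_{\mathcal P(K)}\preceq P_K$ \cite{hewer}. Moreover, there is $q<1$, depending only on $(A,B,Q,R)$, such that for all stabilizing $K$ \cite{fazel}
\begin{equation}\label{eq:contract}
\operatorname{tr}(P_{\mathcal P(K)}-P^*)\le q^2\operatorname{tr}(P_K-P^*).
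\end{equation}
We write $K^*(\hat\theta)$ for the optimal gain of a model $\hat\theta$. It is a smooth function on the stabilizable models. On the other models we set it to zero.

\subsection{Recursive Least Squares}
Starting from $\hat\theta_0$ and $H_0\succ0$, the estimates $\hat\theta_t=[\hat A_t~\hat B_t]$ follow
\begin{equation}\label{eq:rls}
H_t=H_{t-1}+d_td_t^\top,\qquad \hat\theta_t=\hat\theta_{t-1}+(x_{t+1}-\hat\theta_{t-1}d_t)d_t^\top H_t^{-1}.
\end{equation}
The error $\Delta\theta_t:=\hat\theta_t-\theta$ satisfies a classical inequality, used for example in \cite{lozano}.
\begin{Lemma}\label{lem:energy}
For all data, $\operatorname{tr}(\Delta\theta_tH_t\Delta\theta_t^\top)\le\operatorname{tr}(\Delta\theta_0H_0\Delta\theta_0^\top)+\sum_{k=1}^t|w_k|^2$.
\end{Lemma}
Indeed, put $W=[\Delta\theta_0H_0^{1/2}~w_1\cdots w_t]$ and $Z=[H_0^{1/2}~d_1\cdots d_t]$. Then $H_t=ZZ^\top$ and $\Delta\theta_tH_t=WZ^\top$, so $\Delta\theta_tH_t\Delta\theta_t^\top=WZ^\top(ZZ^\top)^{-1}ZW^\top\preceq WW^\top$.

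\section{Recursive Least Squares with Adversarial Noise in Closed Loop}\label{sec:rls}
In this section the gains $K_t$ are produced by an arbitrary causal mechanism. They need not be stabilizing, and the data need not be bounded. The dither is random, and the noise is restricted as follows.
\begin{Assumption}[Non-anticipation]\label{ass:causal}
The initialization $(x_1,\hat\theta_0,H_0)$ is deterministic. There is a filtration $\{\mathcal F_t\}$ such that $e_t$ and $w_t$ are $\mathcal F_t$-measurable and $K_t$ is $\mathcal F_{t-1}$-measurable.
\end{Assumption}
Thus the adversary may know the algorithm and may observe $e_t$ before choosing $w_t$. The hypotheses on the dither below are conditional on $\mathcal F_{t-1}$, so they measure what the adversary cannot foresee.

\begin{Theorem}[Consistency under any feedback]\label{thm:cons}
Let Assumptions \ref{ass:plant} and \ref{ass:causal} hold. Suppose that a.s.\ the noise has finite energy and
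\begin{equation}\label{eq:unpred}
\sum_{t\ge1}\operatorname{Var}(e_t\mid\mathcal F_{t-1})=\infty .
\end{equation}
Then $\hat\theta_t\to\theta$ a.s.
\end{Theorem}
The proof is in Appendix \ref{app:cons}. It shows that, if RLS is inconsistent, a second least-squares estimator predicts the input with square-summable error, which contradicts \eqref{eq:unpred}. Deriving excitation from innovations goes back to Lai and Wei \cite{laiwei}. The Cayley--Hamilton theorem is used in the proof much as in \cite{ghai}.

For persistent noise we need a rate of excitation. It is available when the gains are bounded, even if the state grows exponentially.
\begin{Theorem}[Estimation error under bounded gains]\label{thm:exc}
Let Assumptions \ref{ass:plant} and \ref{ass:causal} hold. Suppose that $|K_t|\le\bar k$ and that, given $\mathcal F_{t-1}$, the dither $e_t$ has a density bounded by $\bar\rho$. Put $\bar w:=\limsup_t|w_t|$. There are $\epsilon_0,c_0>0$, depending only on $(A,B,\bar k)$, such that a.s.\ on the event $\{\bar\rho\bar w\le\epsilon_0\}$
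\begin{equation}
\limsup_{t\to\infty}|\hat\theta_t-\theta|\le c_0\bar\rho\bar w .
\end{equation}
\end{Theorem}
The proof, in Appendix \ref{app:exc}, combines a small-ball estimate with a covering argument, a pattern familiar from \cite{simchowitz}. For a dither that is uniform on $[-\bar e,\bar e]$, the quantity $\bar\rho\bar w=\bar w/(2\bar e)$ is a noise-to-signal ratio.

\section{Online Identification-based Control}\label{sec:main}
We now let the estimates determine the gain. The computed gain is denoted by $\hat K_t$. It is applied unchanged, $K_t=\hat K_t$, except in Theorem \ref{thm:sat}.

\subsection{Algorithm Definition}
\begin{Definition}[Certainty-equivalent design]\label{def:ce}
A certainty-equivalent design sets $\hat K_t=\kappa_t(\hat\theta_{t-1})$. Each map $\kappa_t$ is continuous on the controllable models and assigns to each of them a gain that stabilizes it. The map $\kappa_1$ is fixed. For $t\ge2$, the map $\kappa_t$ may depend arbitrarily on $\hat\theta_0,d_1,\dots,d_{t-1}$.
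\end{Definition}
The \emph{LQR design} is $\kappa_t=K^*(\cdot)$, that is, PI run to convergence at each sample. Pole placement is another example. So is any fixed number of PI steps on the current model, started from a certainty-equivalent design.

The scheme of \cite{source} takes one PI step from the \emph{previous} gain. The result may fail to stabilize the new model, an event that \cite{source} excludes by assumption. Algorithm \ref{alg} handles this event by a restart.
\begin{algorithm}[ht]
\caption{RLS with one safeguarded PI step per sample}\label{alg}
\begin{algorithmic}
\Require $\hat\theta_0$, $H_0\succ0$, a finite threshold $\bar J$, and $\hat K_1=K^*(\hat\theta_0)$
\For{$t=1,2,\dots$}
\State Apply the input, observe $x_{t+1}$, and update $H_t,\hat\theta_t$ by \eqref{eq:rls}
\If{$\hat K_t$ stabilizes $\hat\theta_{t-1}$}
\State \textbf{Policy evaluation:} let $\hat P_t$ be the cost matrix of $\hat K_t$ for $\hat\theta_{t-1}$
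\State \textbf{Policy improvement:} $K^+=-(R+\hat B_t^\top\hat P_t\hat B_t)^{-1}\hat B_t^\top\hat P_t\hat A_t$
\EndIf
\State If $K^+$ was computed and stabilizes $\hat\theta_t$ with a cost matrix of norm at most $\bar J$, set $\hat K_{t+1}=K^+$
\State Otherwise, restart with $\hat K_{t+1}=K^*(\hat\theta_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Divergence under Arbitrarily Small Noise}
To treat deterministic and random dithers together, let $\hat e_t$ and $\sigma_t\ge0$ be deterministic sequences with $|\hat e_t|+\sigma_t\le\bar e$. Before time $t$, the adversary knows only that
\begin{equation}\label{eq:interval}
|e_t-\hat e_t|\le\sigma_t .
\end{equation}
A deterministic dither has $\sigma_t=0$. Every bounded dither satisfies \eqref{eq:interval} with $\hat e_t=0$ and $\sigma_t=\bar e$.

\begin{Theorem}[Zero global noise margin]\label{thm:div}
Let Assumption \ref{ass:plant} hold with $n\ge2$. Let the gains be generated by a certainty-equivalent design or by Algorithm \ref{alg}. For every $H_0\succ0$ and every $\epsilon\in(0,1)$, there are $\hat\theta_0$, $x_1$ and a rule that chooses $w_t$ from $e_1,\dots,e_t$ with the following properties. For every dither satisfying \eqref{eq:interval}:
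\begin{enumerate}
\item $|w_t|\le\epsilon(\sigma_t+2^{-t})$ for all $t$;
\item $|x_t|\ge\epsilon^{-t}$ and $|\hat K_t|\ge1/\epsilon$ for all $t$;
\item every $\hat\theta_t$ is controllable, and $\hat\theta_t$ converges to a model that is not stabilizable.
\end{enumerate}
\end{Theorem}
The proof is in Appendix \ref{app:div}. It has three main steps.
\begin{enumerate}
\item \textbf{A model that is correct along an unstable trajectory.} We take a destabilizing gain with a fast closed-loop mode $\lambda_1$ and a slower unstable mode $\lambda_2$. The model agrees with the plant under this gain, and its mode $\lambda_2$ is almost uncontrollable.
\item \textbf{Two corrections that cancel.} Every gain that stabilizes the model must act on both modes. The signs of the two actions do not depend on the design, and the second is inversely proportional to the controllability of the mode. At a suitable distance from the singular models they cancel, and the controller applies the destabilizing input.
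\item \textbf{Maintaining the balance.} The required distance decreases geometrically. The adversary follows it with exponentially small residuals. Small input offsets keep the RLS update transversal to the singular models.
\end{enumerate}

\begin{Remark}[Consequences]
With $\sigma_t=\bar e$, no signal-to-noise ratio guarantees global stability, whatever the distribution of the dither. With $\sigma_t=0$, we have $\sum_t|w_t|\le\epsilon$, and Lemma \ref{lem:energy} with item 3 shows that $\lambda_{\min}(H_t)$ stays bounded. Hence no deterministic dither can enforce persistency or boundedness of the data for all initializations. This does not contradict \cite{source}, where these properties are assumed.
\end{Remark}
\begin{Remark}[Scope]
The initialization in Theorem \ref{thm:div} is constructed, and $\hat\theta_0$ is close to an unstabilizable model. We do not claim that it is typical, or that it can be reached from an accurate initial model. The theorem also does not cover updates that may leave the current model unstabilized, such as PI without a safeguard.
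\end{Remark}

\subsection{Global Convergence Analysis}
The next lemma transfers bounds on the estimate to the gain. It is a version of the known robustness of PI to model errors, cf.\ \cite{role,source}, and is proved in Appendix \ref{app:loop}.
\begin{Lemma}\label{lem:track}
For the LQR design and for Algorithm \ref{alg} there are $r_1,c_1>0$, depending only on $(A,B,Q,R,\bar J)$, such that $r:=\limsup_t|\Delta\theta_t|\le r_1$ implies $\limsup_t|\hat K_t-K^*|\le c_1r$.
\end{Lemma}

We can now characterize the dithers that make the loop globally convergent under finite-energy noise.
\begin{Theorem}[Necessary and sufficient dither condition]\label{thm:iff}
Let Assumption \ref{ass:plant} hold with $n\ge2$, and use the LQR design or Algorithm \ref{alg}. Let $e_t=\hat e_t+\sigma_t\xi_t$, where the $\xi_t\in[-1,1]$ are i.i.d.\ and not constant, and $\xi_t$ is independent of $\mathcal F_{t-1}$. The following are equivalent:
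\begin{enumerate}
\item for every initialization and every finite-energy noise satisfying Assumption \ref{ass:causal}, a.s.\ $\hat\theta_t\to\theta$, $\hat K_t\to K^*$ and the state is bounded;
\item $\sum_t\sigma_t^2=\infty$.
\end{enumerate}
\end{Theorem}
The deterministic part $\hat e_t$ plays no role in this criterion. A random dither of amplitude $t^{-1/2}$ is sufficient, whereas no sum of sinusoids is.

By Theorem \ref{thm:div}, randomness alone does not help against persistent noise. It does help once the gain is saturated.
\begin{Theorem}[Positive global margin with saturation]\label{thm:sat}
Let Assumptions \ref{ass:plant} and \ref{ass:causal} hold, and let $e_t$ have a conditional density bounded by $\bar\rho$. Compute $\hat K_t$ by the LQR design or by Algorithm \ref{alg}, and apply
\[
K_t=\hat K_t/\max\{1,|\hat K_t|/\bar k\},\qquad\text{where }\bar k>|K^*| .
\]
There are $\epsilon_2,c_2>0$, depending only on $(A,B,Q,R,\bar J,\bar k)$, such that for every initialization, a.s.\ on the event $\{\bar\rho\bar w\le\epsilon_2\}$,
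\begin{equation}\label{eq:sat}
\limsup_{t\to\infty}\big(|\hat\theta_t-\theta|+|K_t-K^*|\big)\le c_2\bar\rho\bar w,\qquad \limsup_{t\to\infty}|x_t|\le c_2(\bar e+\bar w).
\end{equation}
\end{Theorem}
Both theorems are proved in Appendix \ref{app:loop}.
\begin{Remark}[Comparison with \cite{source}]
Theorem \ref{thm:sat} is both on-policy and global, and its margin does not depend on the initialization. Its hypotheses concern the plant, the dither, the noise and the saturation level, not the closed-loop data. In exchange, \eqref{eq:sat} holds almost surely and gives no bound on the transient.
\end{Remark}

\section{Illustrative Example}\label{sec:example}
Take $1<\lambda<\mu$ and a small $\delta<0$, and consider the plant and the model
\[
\theta=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix},\qquad
\hat\theta=\theta+\frac{1-\delta}{\mu}\begin{bmatrix}\lambda\mu&-(\lambda+\mu)&1\\0&0&0\end{bmatrix}.
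\]
The plant is a stable delay line. Plant and model agree under the destabilizing gain $\bar K=[-\lambda\mu~~\lambda+\mu]$, which places the eigenvalues at $\mu$ and $\lambda$. At $\delta=0$, the mode $\lambda$ of the model is uncontrollable. For $x=y_1[1~\mu]^\top+y_2[1~\lambda]^\top$, the deadbeat gain of the model gives
\[
\hat Kx=\bar Kx-\frac{\mu^2y_1}{1-(1-\delta)\lambda/\mu}-\frac{\lambda^2y_2}{\delta}.
\]
If $y_1\gg y_2>0$, the last two terms cancel for some $\delta<0$ of order $y_2/(\mu^2y_1)$. The input is then $\bar Kx$, the state grows, and the model makes no prediction error. An unforeseen dither value $e$ causes a prediction error of size about $|e|/\mu$, which noise of that size can hide. A faster divergence therefore needs less noise.

\section{Conclusion}\label{sec:conclusion}
For controllable single-input plants of order at least two, no continuous certainty-equivalent design and no bounded dither give the RLS loop a positive global noise margin. For the LQR schemes, global convergence under finite-energy noise is decided by the unpredictable part of the dither. Under small persistent noise, a dither with bounded density and a gain saturation restore a global guarantee. Three questions remain open: the multi-input case, where the singular models have higher codimension; the margin of first-order plants; and whether a finite disturbance can steer a well-initialized loop onto the trajectories of Theorem \ref{thm:div}.

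\appendix
\section{Technical Proofs}
\subsection{Normal form}
Index the entries of $x_t$ by $0,\dots,n-1$ and those of $d_t$ by $0,\dots,n$, so that $d_t^{(n)}=u_t$. By Assumption \ref{ass:plant}, a change of variables $(x,u)\mapsto(Sx,u-Fx)$ brings the plant to the form
\begin{equation}\label{eq:shift}
x_{t+1}^{(i)}=d_t^{(i+1)}+w_t^{(i)},\qquad i=0,\dots,n-1 .
\end{equation}
The recursion \eqref{eq:rls} keeps its form after $H_0$ and $\hat\theta_0$ are transformed. A gain $K$ becomes $(K-F)S^{-1}$, and the dither is unchanged. Controllability, closed-loop stability and Definition \ref{def:ce} are preserved, and norms change only by constants that depend on $(A,B)$. We use \eqref{eq:shift} in Appendices \ref{app:exc} and \ref{app:div}. There we identify $f\in\mathbb R^{n+1}$ with the polynomial $f(\zeta)=\sum_if^{(i)}\zeta^i$, whose derivative is $\dot f$.

\subsection{Proof of Theorem \ref{thm:cons}}\label{app:cons}
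Consider a sample path with finite-energy noise on which $\Delta\theta_t\not\to0$. By Lemma \ref{lem:energy}, $\operatorname{tr}(\Delta\theta_tH_t\Delta\theta_t^\top)$ is bounded by some $\bar V$. So a subsequence of $\Delta\theta_t$ converges to some $\Delta\ne0$. Since $H_t$ is nondecreasing, $\operatorname{tr}(\Delta H_T\Delta^\top)\le\bar V$ for every $T$. A nonzero row $v^\top=[v_x^\top~v_u]$ of $\Delta$ therefore satisfies $(v^\top d_t)\in\ell_2$.

If $v_u=0$, then $v_x^\top\theta d_t=v_x^\top(x_{t+1}-w_t)$ is also in $\ell_2$, so we may replace $v^\top$ by $[v_x^\top A~~v_x^\top B]$. By controllability, at most $n$ replacements give $v_u\ne0$. Hence $(u_t-Fx_t)\in\ell_2$ for some row $F$, which depends on the path.

It follows that $x_{t+1}-(A+BF)x_t$ is bounded. By the Cayley--Hamilton theorem, $x_t$ is a fixed linear combination of $x_{t-1},\dots,x_{t-n}$ plus a bounded term. With $G_t:=I+\sum_{k\le t}x_kx_k^\top$, we conclude that $x_t^\top G_{t-1}^{-1}x_t$ is bounded.

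Define, on every path, $\hat F_t:=(\sum_{k\le t}u_kx_k^\top)G_t^{-1}$. The standard recursion for the least-squares loss gives
\[
\sum_{t=1}^T\frac{(u_t-\hat F_{t-1}x_t)^2}{1+x_t^\top G_{t-1}^{-1}x_t}=\min_{F'}\Big(|F'|^2+\sum_{t=1}^T(u_t-F'x_t)^2\Big).
\]
On our path the right side is bounded in $T$. Thus $\sum_t(e_t-\alpha_t)^2<\infty$, where $\alpha_t:=(\hat F_{t-1}-K_t)x_t$ is $\mathcal F_{t-1}$-measurable. This remains true if $\alpha_t$ is clipped to $[-\bar e,\bar e]$, which we now do.

It remains to show that $Z_t:=(e_t-\alpha_t)^2\in[0,4\bar e^2]$ has an infinite sum a.s. For some $c>0$,
\[
\mathbb E[\exp(-Z_t)\mid\mathcal F_{t-1}]\le1-c\,\mathbb E[Z_t\mid\mathcal F_{t-1}]\le1-c\operatorname{Var}(e_t\mid\mathcal F_{t-1}).
\]
The nonnegative martingale $\exp(-\sum_{t\le T}Z_t)/\prod_{t\le T}\mathbb E[\exp(-Z_t)\mid\mathcal F_{t-1}]$ converges a.s. Its denominator tends to zero by \eqref{eq:unpred}, so its numerator does too. \qed

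\subsection{Proof of Theorem \ref{thm:exc}}\label{app:exc}
Put $U_t:=[u_{t-n}\cdots u_t]^\top$. By \eqref{eq:shift}, $|d_t-U_t|\le n^2\max_{t-n\le k<t}|w_k|$ for $t>n$. Since the gains are bounded, there is $\Gamma>1$, depending only on $(A,B,\bar k)$, such that on $\{\bar w<\infty\}$ we have $\max_{t\le T}|u_t|\le\Gamma^T$ for all large $T$.

For a unit vector $f\in\mathbb R^{n+1}$, let $\mathcal T_f$ be the $(T-n)\times T$ Toeplitz matrix that maps $u=(u_1,\dots,u_T)$ to $(f^\top U_t)_{n<t\le T}$. Let $\mathcal M(f)$ be the geometric mean of $|f(\zeta)|$ on the unit circle. Mahler's inequality \cite{mahler} states that $\sum_i|f^{(i)}|\le2^n\mathcal M(f)$, so $\mathcal M(f)\ge2^{-n}$. The matrix $\mathcal T_f\mathcal T_f^\top$ depends only on $|f(\zeta)|$ on the unit circle. By reflecting roots and multiplying by a power of $\zeta$, we can therefore assume that $f$ has degree $n$ and leading coefficient $\mathcal M(f)$. The Cauchy--Binet formula, applied with the last $T-n$ columns, then gives
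\begin{equation}\label{eq:det}
\det(\mathcal T_f\mathcal T_f^\top)^{1/2}\ge2^{-n(T-n)} .
\end{equation}

For $\alpha>0$, let $\mathcal S_T$ be the set of $u\in[-\Gamma^T,\Gamma^T]^T$ such that $|\mathcal T_fu|\le\alpha\sqrt{T-n}$ for some unit $f$. Take a net of the unit sphere with mesh $\alpha\Gamma^{-T}/\sqrt{n+1}$. It has $O(\Gamma^{(n+1)T})$ points, and every $u\in\mathcal S_T$ satisfies $|\mathcal T_fu|\le2\alpha\sqrt{T-n}$ for one of them. For a fixed net point, split $u$ along the $n$-dimensional kernel of $\mathcal T_f$ and its orthogonal complement. A ball of radius $r\sqrt k$ in $\mathbb R^k$ has volume at most $(5r)^k$. By \eqref{eq:det}, the corresponding $u$ fill a volume of at most $(2\sqrt T\,\Gamma^T)^n(10\cdot2^n\alpha)^{T-n}$.

The input sequence has a joint density bounded by $\bar\rho^T$. Therefore
\[
\mathbb P(u\in\mathcal S_T)=O\Big(T^{n/2}\big(10\cdot2^n\alpha\bar\rho\,\Gamma^{2n+1}\big)^T\Big).
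\]
This is summable for $\alpha:=(20\cdot2^n\bar\rho\,\Gamma^{2n+1})^{-1}$, so a.s.\ $u\notin\mathcal S_T$ for all large $T$. On the event $\{n^2\bar w\le\alpha/2\}$, the comparison of $d_t$ with $U_t$ gives $\liminf_T\lambda_{\min}(H_T)/T\ge\alpha^2/4$. Lemma \ref{lem:energy} then yields $\limsup_T|\Delta\theta_T|\le2\bar w/\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:div}}\label{app:div}
It suffices to treat certainty-equivalent designs. Indeed, apply the result to the LQR design, with $\epsilon$ so small that $R/\epsilon^2>\bar J$. Every gain that stabilizes one of the estimates then has a cost matrix of norm at least $R/\epsilon^2$. So Algorithm \ref{alg} always restarts and generates the same trajectory.

\paragraph{Step 1: models with one wrong row.}
Let $z\in\mathbb R^n$ be the unit vector with index $n-2$. Take $w_t=\omega_tz$ and $\hat\theta_0=\theta+z\phi_0^\top$. Then $\hat\theta_t=\theta+z\phi_t^\top$, where
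\begin{equation}\label{eq:phi}
\phi_t=\phi_{t-1}+s_tg_t,\qquad g_t:=H_t^{-1}d_t,\qquad s_t:=\omega_t-\phi_{t-1}^\top d_t .
\end{equation}
The adversary may choose the residual $s_t$ instead of $\omega_t$. Note that $g_t^\top H_tg_t=g_t^\top d_t\in[0,1]$. In particular, $|g_t|^2\le1/\lambda_{\min}(H_0)$.

Let $\phi$ have degree $n$, leading coefficient $a$ and simple real roots $\lambda_1,\dots,\lambda_n>1$. If $\deg f<n$, we write $f^\top x$ for $f^\top d$. Define
\[
L_j(\zeta):=\frac{\phi(\zeta)}{(\zeta-\lambda_j)\dot\phi(\lambda_j)},\quad y_j:=L_j^\top x,\quad \nu:=\frac{\phi^\top d}{a}=:u-K_\phi x,\quad b_j:=1+\phi^{(n-1)}+a\lambda_j .
\]
Lagrange interpolation gives, for every $f\in\mathbb R^{n+1}$,
\begin{equation}\label{eq:lagr}
f^\top d=\textstyle\sum_jf(\lambda_j)y_j+f^{(n)}\nu .
\end{equation}
We have $\zeta L_j=\lambda_jL_j+\phi/\dot\phi(\lambda_j)$ and $L_j^{(n-2)}=(b_j-1)/\dot\phi(\lambda_j)$. So \eqref{eq:shift} gives, for any such $\phi$ and any time $k$,
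\begin{equation}\label{eq:modal}
L_j^\top x_{k+1}=\lambda_jL_j^\top x_k+\frac{\phi^\top d_k+(b_j-1)\omega_k}{\dot\phi(\lambda_j)} .
\end{equation}
The model $\theta+z\phi^\top$ corresponds to $\omega=\phi^\top d$, so it reads $y_j^+=\lambda_jy_j+ab_j\nu/\dot\phi(\lambda_j)$. It is controllable if all $b_j\ne0$, and it is not stabilizable otherwise. Under a feedback $\nu=\sum_jk_jy_j$, its characteristic polynomial $p$ satisfies $p(\lambda_j)=-k_jb_j$. Hence every gain $K$ that stabilizes the model satisfies
\begin{equation}\label{eq:gain}
Kx-K_\phi x=-\sum_j\frac{p(\lambda_j)y_j}{b_j},\qquad(\lambda_j-1)^n\le p(\lambda_j)\le(\lambda_j+1)^n .
\end{equation}
Apart from continuity, this is the only property of the design that we use.

Put $\delta(\phi):=b_2$. Its derivative in the direction $f$ is
\begin{equation}\label{eq:D}
D_\phi[f]=f^{(n-1)}+\lambda_2f^{(n)}-af(\lambda_2)/\dot\phi(\lambda_2).
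\end{equation}
Since $L_j^{(n-1)}=a/\dot\phi(\lambda_j)$, it follows that
\begin{equation}\label{eq:D2}
D_\phi[\phi]=\delta-1,\qquad D_\phi[f]=a\sum_{j\ne2}\frac{f(\lambda_j)}{\dot\phi(\lambda_j)}\quad\text{if }\deg f<n .
\end{equation}

\paragraph{Step 2: parameters.}
Let $\iota:=[0\cdots0~1]^\top\in\mathbb R^{n+1}$, $h_t:=1/(\iota^\top H_t^{-1}\iota)$ and $\pi_t:=h_tH_t^{-1}\iota$. The polynomial $\pi_t$ is monic, $\pi_t^\top H_t\pi_t=h_t$, and $v^\top H_t\pi_t=0$ whenever $\deg v<n$. Fix distinct $\lambda_2^\circ,\dots,\lambda_n^\circ\in(3,4)$ with
\begin{equation}\label{eq:generic}
\lambda_2^\circ+\pi_0^{(n-1)}\ne0 .
\end{equation}
For a large $\mu\ge10^5$ define
\[
\phi^\circ(\zeta):=\frac{(\zeta-\mu)\prod_{j\ge2}(\zeta-\lambda_j^\circ)}{\mu+\sum_{j\ge3}\lambda_j^\circ}.
\]
Then $\delta(\phi^\circ)=0$, and $b_j=a(\lambda_j-\lambda_2)\ne0$ at $\phi^\circ$ for $j\ne2$. As $\mu\to\infty$, $\phi^\circ$ tends to $-\prod_{j\ge2}(\zeta-\lambda_j^\circ)$.

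The letter $c$ denotes positive constants that depend only on $n$, $H_0$, $\bar e$ and the $\lambda_j^\circ$. The letter $C$, and the constants in $O(\cdot)$, may also depend on $\mu$. There is a closed ball $\mathcal U$ around $\phi^\circ$ on which the roots are real, simple and smooth in $\phi$, and
\[
\tfrac{\lambda_1}{\mu},\ \mu a,\ b_1\in[\tfrac23,\tfrac32],\quad|\phi|\le c;\qquad
\lambda_j\in(3,4),\ |\dot\phi(\lambda_j)|\ge\tfrac1c\ \ (j\ge2);\qquad |b_j|\ge\tfrac1C\ \ (j\ge3).
\]
The parameters are chosen in the following order: $\mu$ large, $\tau\le1/\mu$ small, $M\ge1$ large, $\varrho\le1$ small, $Y$ large. The constants $c,C$ do not depend on $\tau,M,\varrho,Y$, on the time, or on the dither. Put $m_t:=5^tM$.

At time $t$, let $\delta,y_j,\nu$ refer to $\phi_{t-1}$ and $d_t$. We prove the following by induction.
\begin{itemize}
\item[(H1)] $\phi_{t-1}\in\mathcal U$, $\delta<0$, $|\nu|\le2\sigma_t+2^{-t}$, and $|s_k|\le\tau4^{-k}$ for $k<t$.
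\item[(H2)] $y_1\ge Y(\mu/2)^{t-1}$, $0<y_2\le\varrho5^{t-1}$, and $2^{t-1}M\le y_j\le5^{t-1}M$ for $j\ge3$.
\item[(H3)] If $t\ge2$, then $d_t^\top H_{t-1}^{-1}d_t\le C_0m_t^2$ and $|D_{\phi_{t-1}}[H_{t-1}^{-1}d_t]|\ge4^{-t}/C_0$.
\end{itemize}
The constant $C_0$ is determined in Steps 5--7. The hypothesis (H3) is used only in Step 4, where the value of $C_0$ affects only the choice of $Y$.

\paragraph{Step 3: initialization and balance.}
Take $\phi_0=(1-\delta_0)\phi^\circ$, so that $\delta(\phi_0)=\delta_0$ and the roots do not depend on $\delta_0$. Define $x_1$ by $y_1=Y$, $y_2=\varrho$ and $y_j=M$ for $j\ge3$. For the gain given by $\kappa_1$, the expression \eqref{eq:gain} is continuous in small $\delta_0<0$. At a fixed small $\delta_0<0$ it is below $-\bar e$ once $Y$ is large. It tends to $+\infty$ as $\delta_0\uparrow0$. Choose $\delta_0$ such that it equals $-\hat e_1$. Then $|\nu|=|e_1-\hat e_1|\le\sigma_1$, and (H1)--(H2) hold at $t=1$.

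Assume now that (H1)--(H3) hold up to time $t$. The left side of \eqref{eq:gain} equals $\nu-e_t$. This term and the terms with $j\ge3$ add up to $O(m_t)$, which is at most $y_1$ for large $Y$. The terms $j=1$ and $j=2$ must therefore balance:
\begin{equation}\label{eq:balance}
\frac1c\,\frac{y_2}{\mu^ny_1}\le|\delta|\le c\,\frac{y_2}{\mu^ny_1},\qquad\text{where}\quad\frac{y_2}{y_1}\le\frac1Y\Big(\frac{10}{\mu}\Big)^{t-1}.
\end{equation}

\paragraph{Step 4: a small residual reaches the singular models.}
Write $\phi=\phi_{t-1}$, $g=g_t$ and $\gamma=D_\phi[g]$. The derivative of $s\mapsto\delta(\phi+sg)$ is $\gamma+O(|s||g|^2)$. Suppose that $|\delta||g|^2/\gamma^2$ is sufficiently small. Then there is $s^*\ne0$, with $|s^*|\le2|\delta/\gamma|$, such that $\delta(\phi+sg)$ increases strictly to zero as $s$ moves from $0$ to $s^*$. We check this condition in two cases.

If $t\ge2$, then $g=H_{t-1}^{-1}d_t/(1+d_t^\top H_{t-1}^{-1}d_t)$, so (H3) gives $|\gamma|\ge1/(CM^2100^t)$. By \eqref{eq:balance} and $\mu\ge10^5$, the condition holds for large $Y$, uniformly in $t$. Moreover, $|s^*|\le CM^2100^ty_2/y_1$.

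If $t=1$, then \eqref{eq:lagr} gives $d_1=YV+O(M)$ with $V:=[1~\mu\cdots\mu^n]^\top$. As $Y\to\infty$, we have $\phi_0\to\phi^\circ$, $g^\top d_1\to1$ and $Yg\to G:=H_0^{-1}V/(V^\top H_0^{-1}V)$. As $\mu\to\infty$, we have $\mu^nG\to\pi_0$, and \eqref{eq:D} shows that $\mu^nD_{\phi^\circ}[G]$ tends to the nonzero number in \eqref{eq:generic}. Hence $|\gamma|\ge1/(c\mu^nY)$ and $|g|=O(1/Y)$. The condition holds for large $Y$, and \eqref{eq:balance} gives $|s^*|\le cy_2=c\varrho$.

With $\varrho$ small and then $Y$ large, we obtain
\begin{equation}\label{eq:sstar}
|s^*|m_t\le\tau4^{-t}\ \ (t\ge1),\qquad|s^*|m_t\le\tau y_2\ \ (t\ge2),\qquad|s^*|\le cy_2\ \ (t=1).
\end{equation}
All the polynomials considered lie within $O(\tau+1/Y)$ of $\phi^\circ$, hence in $\mathcal U$. In Steps 5--7, $s$ lies between $0$ and $s^*$, and a prime refers to $\phi':=\phi+sg$. The noise is $\omega_t=a\nu+s$, and
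\begin{equation}\label{eq:noise}
|\omega_t|\le\frac{3}{2\mu}(2\sigma_t+2^{-t})+\tau4^{-t}\le\frac3\mu(\sigma_t+2^{-t})\le1 .
\end{equation}

\paragraph{Step 5: the next state.}
Put $y_j^+:=L_j'^\top x_{t+1}$. Since $\phi'^\top d_t=\omega_t-s(1-g^\top d_t)$, equation \eqref{eq:modal} gives
\begin{equation}\label{eq:next}
y_j^+=\lambda_j'L_j'^\top x_t+\frac{b_j'\omega_t-s(1-g^\top d_t)}{\dot\phi'(\lambda_j')},\qquad L_j'^\top x_t=\sum_iL_j'(\lambda_i)y_i .
\end{equation}
Here $L_j'(\lambda_i)=L_j(\lambda_i)+O(|s||g|)$. So $L_1'^\top x_t=(1+O(\tau))y_1$, and $y_1^+\ge\mu y_1/2$.

For $j\ge2$, the large coordinate $y_1$ needs a sharper estimate. We have $\phi'(\lambda_1)=sg(\lambda_1)$, and \eqref{eq:lagr} gives $g(\lambda_1)y_1=g^\top d_t+O(|g|m_t)$. Hence
\begin{equation}\label{eq:slow}
L_j'^\top x_t=y_j+\frac{s\,g^\top d_t}{(\lambda_1-\lambda_j')\dot\phi'(\lambda_j')}+O(|s||g|m_t),\qquad j\ge2 .
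\end{equation}
For $j\ge3$, this gives $y_j^+=\lambda_j'y_j+O(1)$. For $j=2$, we have $|b_2'\omega_t|\le|\delta|=O(y_2/y_1)$. By \eqref{eq:sstar}, the other terms of $y_2^+-\lambda_2'y_2$ are $O(\tau y_2)$ if $t\ge2$. If $t=1$, they are at most $(c/\mu+o(1))y_2$ as $Y\to\infty$, because $g^\top d_1\to1$ and $|g|\to0$. In all cases
\[
2y_j\le y_j^+\le5y_j,\qquad j\ge2 .
\]
So (H2) holds at time $t+1$ for every $s$ between $0$ and $s^*$.

For $|\eta|\le2\bar e+1$, let $d(s,\eta)$ be the regressor with state $x_{t+1}$ and input $K_{\phi'}x_{t+1}+\eta$. Test $d(s,\eta)-\lambda_1'd_t$ against the basis $L_1',\dots,L_n',\phi'$. By \eqref{eq:next} and \eqref{eq:slow}, all the results are $O(m_t)$. Since $d_t^\top H_t^{-1}d_t\le1$, we get
\begin{equation}\label{eq:lev}
d(s,\eta)^\top H_t^{-1}d(s,\eta)=O(m_t^2).
\end{equation}
This gives the first part of (H3) at time $t+1$.

\paragraph{Step 6: transversality.}
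We claim that, for a constant $C_1$,
\begin{equation}\label{eq:slope}
D_{\phi'}[H_t^{-1}\iota]\le-\frac1{C_1t}.
\end{equation}
Let $v:=\pi_t-\phi'/a'$, which has degree less than $n$. Lemma \ref{lem:energy} and \eqref{eq:noise} give $\phi'^\top H_t\phi'\le ct$. Therefore
\[
h_t+v^\top H_tv=\phi'^\top H_t\phi'/a'^2\le c\mu^2t .
\]
In particular, $|v|$ and $|v^\top x_k|$ for $k\le t$ are at most $c\mu\sqrt t$. By \eqref{eq:D2}, $D_{\phi'}[\phi'/a']\le-2\mu/3$. Since $H_t^{-1}\iota=\pi_t/h_t$, it suffices to prove $|D_{\phi'}[v]|\le\mu/3$. We use the sum in \eqref{eq:D2}.

If $t<n$, then $|v|\le c\mu$, so each term with $j\ge3$ is at most $c$ in absolute value. For $j=1$, the identity $v^\top x_t=\sum_jv(\lambda_j')L_j'^\top x_t$ gives $v(\lambda_1')=O(m_t/y_1)$. Thus $|D_{\phi'}[v]|\le c\le\mu/3$.

If $t\ge n$, apply \eqref{eq:modal} for $\phi'$ backwards in time, using $\phi'^\top d_k=O(\sqrt t)$. This gives $L_j'^\top x_{t+1-i}=(\lambda_j')^{-i}y_j^++O(\sqrt t)$ for $i=1,\dots,n$. Consequently
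\[
\sum_j(\lambda_j')^{-i}\,v(\lambda_j')y_j^+=O(t),\qquad i=1,\dots,n .
\]
The Vandermonde matrix of this system has a bounded inverse on $\mathcal U$, so $v(\lambda_j')y_j^+=O(t)$. For $j\ne2$ we have $y_j^+\ge2^tM$. Hence $|D_{\phi'}[v]|=O(1/M)\le\mu/3$, which proves \eqref{eq:slope}.

\paragraph{Step 7: choice of the residual.}
Put $\Psi(s,\eta):=D_{\phi'}[H_t^{-1}d(s,\eta)]$. This function is affine in $\eta$, with the slope bounded in \eqref{eq:slope}. The state part of $d(s,0)-d(0,0)$ is $sz$. Also, $\phi'^\top(d(s,0)-d(0,0))=-sg^\top d(0,0)$, which is $O(|s|m_t)$ by \eqref{eq:lev}. So the whole difference is $O(|s|m_t)$. With \eqref{eq:lev} and \eqref{eq:sstar}, we obtain
\[
\Psi(s,0)-\Psi(0,0)=O(|s|m_t)=O(\tau4^{-t}).
\]
Let $\chi:=-1$ if $\Psi(0,0)\ge0$, and $\chi:=1$ otherwise. For small $\tau$,
\begin{equation}\label{eq:offset}
\chi\eta\ge2^{-t-1}\quad\Longrightarrow\quad|\Psi(s,\eta)|\ge\frac{2^{-t-1}}{C_1t}-O(\tau4^{-t})\ge\frac{4^{-t}}{2C_1}.
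\end{equation}

Now consider
\[
\Phi(s):=\kappa_{t+1}(\theta+z\phi'^\top)\,x_{t+1}-K_{\phi'}x_{t+1}.
\]
For $s\ne s^*$ the model is controllable, so $\Phi$ is continuous and is given by \eqref{eq:gain}. At $s=0$, the term $j=1$ is at most $-\mu^{n+1}y_1/c$. By \eqref{eq:balance}, the term $j=2$ is at most $c\mu^ny_1$, and the other terms are $O(m_t)$. Hence $\Phi(0)\le-y_1\le-\bar e-1$. As $s\to s^*$, we have $b_2'\uparrow0$ while $y_2^+\ge2y_2>0$, so $\Phi(s)\to+\infty$. By the intermediate value theorem, there is $s_t\ne s^*$ with
\[
\Phi(s_t)=-\hat e_{t+1}+\chi\,(\sigma_{t+1}+2^{-t-1}).
\]
Take the solution closest to zero. It depends only on the past, and it is a Borel function of the past for the LQR design. For every $e_{t+1}$ satisfying \eqref{eq:interval}, the next value $\nu^+=\Phi(s_t)+e_{t+1}$ satisfies
\[
2^{-t-1}\le\chi\nu^+\le2\sigma_{t+1}+2^{-t-1}.
\]
Together with \eqref{eq:sstar}, \eqref{eq:lev} and \eqref{eq:offset}, this proves (H1) and (H3) at time $t+1$.

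\paragraph{Step 8: conclusion.}
Item 1 follows from \eqref{eq:noise} for large $\mu$. By (H2), $|x_t|\ge Y(\mu/2)^{t-1}/C$. By \eqref{eq:gain} and \eqref{eq:balance}, $|\hat K_t|\ge1/(C|\delta|)-C\ge Y/C-C$. This gives item 2 for large $\mu$ and $Y$. All estimates have $b_j\ne0$ for every $j$, so they are controllable. Finally, $\sum_t|s_tg_t|<\infty$, so $\phi_t$ converges in $\mathcal U$. By \eqref{eq:balance} the limit has $b_2=0$, and its mode $\lambda_2>1$ is uncontrollable. This is item 3. \qed

\subsection{Proofs of Lemma \ref{lem:track} and Theorems \ref{thm:iff} and \ref{thm:sat}}\label{app:loop}
\begin{proof}[Proof of Lemma \ref{lem:track}]
For the LQR design, the claim follows from the smoothness of $K^*(\cdot)$. For Algorithm \ref{alg}, put $J:=\max\{\bar J,2|P^*|\}$. Let $\mathcal K$ be the set of gains that stabilize $\theta$ with $|P_K|\le2J$. It is compact because $Q\succ0$ and $R>0$, and $\mathcal P$ maps it into itself.

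If $r_1$ is small and $t$ is large, $\hat K_t$ stabilizes $\hat\theta_{t-1}$ with $|\hat P_t|\le J$, so $\hat K_t$ is bounded. Perturbing the Lyapunov equation gives
\[
(A+B\hat K_t)^\top\hat P_t(A+B\hat K_t)-\hat P_t\preceq-\tfrac12(Q+\hat K_t^\top R\hat K_t).
\]
Hence $\hat K_t\in\mathcal K$. By smoothness and compactness, $\hat K_{t+1}$ is within $O(|\Delta\theta_{t-1}|+|\Delta\theta_t|)$ of either $\mathcal P(\hat K_t)$ or $K^*$.

Let $\Sigma_K:=\sum_{i\ge0}(A+BK)^i((A+BK)^i)^\top\succeq I$. Completion of squares gives
\[
\mathcal V(K):=\sqrt{\operatorname{tr}(P_K-P^*)}=\sqrt{R+B^\top P^*B}\;\big|(K-K^*)\Sigma_K^{1/2}\big| .
\]
So $\mathcal V$ is Lipschitz on $\mathcal K$, and $\mathcal V(K)\ge\sqrt R\,|K-K^*|$. By \eqref{eq:contract}, in both cases $\mathcal V(\hat K_{t+1})\le q\mathcal V(\hat K_t)+O(|\Delta\theta_{t-1}|+|\Delta\theta_t|)$. Taking the upper limit proves the lemma.
\end{proof}

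For all gains in a fixed neighborhood of $K^*$, the closed-loop matrix is a uniform contraction in the norm $(x^\top P^*x)^{1/2}$. If $K_t$ eventually stays in this neighborhood, then
\begin{equation}\label{eq:state}
\limsup_t|x_t|\le c_3(\bar e+\bar w),
\end{equation}
where $c_3$ depends only on $(A,B,Q,R)$.

\begin{proof}[Proof of Theorem \ref{thm:iff}]
If $\sum_t\sigma_t^2=\infty$, then \eqref{eq:unpred} holds, and Theorem \ref{thm:cons} gives $\hat\theta_t\to\theta$ a.s. Lemma \ref{lem:track} and \eqref{eq:state} give the rest of statement 1. If $\sum_t\sigma_t^2<\infty$, the noise of Theorem \ref{thm:div} has finite energy and satisfies Assumption \ref{ass:causal}. It makes the state diverge for every realization of the dither, so statement 1 fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sat}]
Theorem \ref{thm:exc} gives $\limsup_t|\Delta\theta_t|\le c_0\bar\rho\bar w$. Lemma \ref{lem:track} uses only the sequence of estimates, so for small $\epsilon_2$ it gives $\limsup_t|\hat K_t-K^*|\le c_1c_0\bar\rho\bar w$. Reduce $\epsilon_2$ so that the saturation is eventually inactive and \eqref{eq:state} applies. This proves \eqref{eq:sat}.
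\end{proof}

\end{document}
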